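# A Randomized Interior Algorithm for Convex Quadratic Programming with $o(\sqrt n)$ Newton Solves per Halving of the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following algorithms for convex quadratic programs in $n$ variables halve the duality gap by solving $O(\sqrt n)$ diagonally scaled Newton systems. This count is shown not to be optimal. Starting near the central path, a randomized algorithm reduces the gap by a factor $\epsilon$ with an expected number of

$$O\big(\sqrt n\; e^{-c_0\sqrt{\log n}}\,\log(1/\epsilon)\big)$$

solves, where $c_0>0$ is an absolute constant. Each solve has one right-hand side, and the matrices of the problem are used in no other way. The data are arbitrary real numbers, and linear programming is included. The bound concerns exact solves only. The remaining work, which includes the exact solution of auxiliary convex programs built from earlier answers, is not counted.

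**Key words:** Convex Quadratic Programming, Newton System, Oracle Complexity, Cutting Plane, Random Sketch.

**Abbreviated title:** Quadratic Programming with Fewer Newton Solves

Following Karmarkar's algorithm [8], Renegar [16] showed that $O(\sqrt n)$ Newton steps suffice to halve the gap of a linear program (LP). Ye [21], Kojima, Mizuno and Yoshise [9], and Monteiro and Adler [14] obtained the same bound for convex quadratic programming (QP). These algorithms solve systems of one form and differ in the diagonal scaling and the right-hand side. Ye also reported that a line search gives a constant convergence ratio on most problems. This raises the question of how many such systems are needed when the scalings and right-hand sides may be chosen freely.

Smaller counts are known under additional structure. Lee and Sidford [10] replaced $n$ by the rank of the constraint matrix for LP, up to logarithmic factors. Vladu [20] obtained about $n^{1/3}$ iterations for nonnegatively constrained QP with an M-matrix. In the other direction, Todd and Ye [19] and Deza, Nematollahi and Terlaky [4] proved lower bounds for particular families of interior algorithms. Another line of work, including [1], [2] and [22], lowers the arithmetic cost by working with the matrices explicitly. I know of no published bound of $o(\sqrt n)$ solves per halving for general convex QP, or for LP with $n/2$ equations, even when all other work is free.

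In this paper, I show that a randomized algorithm started near the central path needs only $O(\sqrt n\,e^{-c_0\sqrt{\log n}})$ solves per halving in expectation. The saving exceeds every fixed power of $\log n$, although the exponent $1/2$ is unchanged. No improvement in arithmetic complexity is claimed.

The algorithm has two parts. A cutting plane method replaces the central path by a sequence of scalings whose squared changes have a small sum on every time scale. A recursive sketching technique then estimates the solution operator of each scaled system, at an average cost far below one solve per iteration. These estimates predict the result of a long nonlinear step, and a few Newton steps correct the prediction.

Several ingredients are borrowed. The outer iteration is a level method (Lemaréchal, Nemirovskii and Nesterov [12]) with cuts from proximal points (Eckstein [5], Solodov and Svaiter [18]). It uses Minty's parametrization [13] and logarithmic coordinates as in Permenter [15]. The confinement of a long step to an $\ell_1$ ball of radius $O(n)$ is also used in [22]. Delayed updates and sketches appear in [1], [2], [8] and [11]. Rounding to a randomly shifted grid, so that random bits can be reused, is due to Saks and Zhou [17]. The recursion of Lemma 7, and its use to save solves, appear to be new.

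## 1. Convex Quadratic Programming

Consider

$$\text{QP}\qquad \text{minimize } \tfrac12x^TQx+c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $Q\in R^{n\times n}$ is symmetric positive semi-definite and $A$ has full row rank. Products and functions of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

Call $z=(x,s)$ *admissible* if $Ax=b$ and $s=Qx+c-A^Ty$ for some $y$. No signs are imposed. When $z\ge0$, the duality gap is $x^Ts$. A positive admissible pair is *$\mu$-centered* if

$$\|\sqrt{xs}-\sqrt\mu\,\mathbf 1\|\le\sqrt\mu/4 .$$

Its gap lies between $n\mu/2$ and $2n\mu$. The starting condition of [21] implies this one.

A *solve* takes a positive diagonal matrix $D$ and one vector $g$, and returns the solution of

$$\begin{pmatrix}Q+D&-A^T\\A&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=\begin{pmatrix}g\\0\end{pmatrix}.\tag{1}$$

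The algorithm receives a centered pair with its $y$, and reaches $Q$ and $A$ only through solves. Every admissible pair it forms is the initial pair plus a combination of answers, so the corresponding $y$ is known.

Differences of admissible pairs form a subspace $\mathcal L$. A solve finds the unique $(\Delta x,\Delta s)\in\mathcal L$ with $D\Delta x+\Delta s=g$. Two elements of $\mathcal L$ satisfy $\Delta x^T\Delta s'=\Delta x^TQ\Delta x'$. In particular, $x^Ts$ is convex on the admissible pairs.

For $\lambda\in R^n$, define the matrix $T[\lambda]$ by

$$\xi-\eta=T[\lambda](\xi+\eta)\iff(e^{\lambda}\xi,\ e^{-\lambda}\eta)\in\mathcal L.\tag{2}$$

By the preceding identity, $T[\lambda]$ is symmetric and $\|T[\lambda]\|\le1$. For diagonal $K$ with $\|K\|<1$, the equation $d=T[\lambda](Kd+p)$ costs one solve, since with $d=\xi-\eta$ it reads $(I-K)\xi+(I+K)\eta=p$. The case $K=0$ is a product with $T[\lambda]$.

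Replacing $\lambda$ by $\lambda+h$ sends $(p,d)=(\xi+\eta,\xi-\eta)$ to $(p\cosh h-d\sinh h,\ d\cosh h-p\sinh h)$. Hence

$$T[\lambda+h]=-K+\Sigma\,T[\lambda](I-KT[\lambda])^{-1}\Sigma,\tag{3}$$

where $K=\operatorname{diag}(\tanh h)$ and $\Sigma=\operatorname{diag}(1/\cosh h)$. The first-order term is $-\operatorname{diag}(h)+T[\lambda]\operatorname{diag}(h)T[\lambda]$. Integrating it along a segment gives

$$\|T[\lambda]-T[\lambda']\|_F\le2\|\lambda-\lambda'\|.\tag{4}$$

We also need a standard target-following estimate [7], proved here with the direction of Darvay [3].

**Lemma 1**

Let $(x,s)$ be positive and admissible, with $\sqrt{xs}\ge\mathbf 1/(2n)$ and $\|\sqrt{xs}-\mathbf 1/2\|\le\Lambda$, where $\Lambda\ge1$. Then $O(\Lambda\log 2n)$ solves produce a $\frac14$-centered pair.

Proof. Suppose a target $w>0$ satisfies $\|w-\sqrt{xs}\|\le\frac12\min_i w_i$. Put $\lambda=\frac12\log(x/s)$ and $d=T[\lambda](w-\sqrt{xs})$. The pair $(e^\lambda(w+d),e^{-\lambda}(w-d))$ is positive and admissible, and

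$$\|w-\sqrt{w^2-d^2}\|\le\|d\|^2/\min_i w_i\le\tfrac14\min_i w_i .$$

We may therefore move the target by $\frac18\min_iw_i$ and repeat. At fraction $t$ of the segment from the initial $\sqrt{xs}$ to $\mathbf 1/2$, we have $\min_iw_i\ge\frac12\max(t,1/n)$. Thus $t$ can advance by $\max(t,1/n)/(16\Lambda)$ per solve. Q.E.D.

## 2. The Cutting Plane Method

It suffices to pass from a $\mu$-centered pair to a $\mu/4$-centered pair. After a diagonal rescaling, which preserves the form of (1), we may assume

$$\mu=1,\qquad z^0=(v,v),\qquad\|v-\mathbf 1\|\le\tfrac14 .$$

Lemma 1 handles bounded $n$, so let $n$ be sufficiently large. Select

$$\tau=e^{2c_0\sqrt{\log n}},\qquad G=\tau\sqrt n,\qquad\kappa=\sqrt n/\tau^3,\qquad q=6\kappa G=6n/\tau^2 .$$

The constant $c_0$ is fixed in Lemma 8.

Let $z(\theta)=(e^\theta/2,\ e^{-\theta}/2)$ and $\mathcal K=\{(x',s')>0:x's'\ge\mathbf 1/4\}$. Each point $z'$ of this convex set has a unique form $z(\theta')+(t,t)$ with $t\ge0$. We call $\theta'$ its *parameter*; it satisfies $\sinh\theta'=x'-s'$. For admissible $z$, define

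$$\Gamma(z,z')=s^Tx'+x^Ts'-x^Ts-n/4 .$$

This function is affine in $z'$ and concave in $z$. If $x+s\ge0$, then $\Gamma(z,z')\ge\Gamma(z,z(\theta'))$. Moreover,

$$\Gamma(z,z')=-(x-x')^T(s-s')\quad\text{when } z'=z(\theta').\tag{5}$$

Given admissible pairs $z^0,\dots,z^k$, put

$$P_k=\{z'\in\mathcal K:\ \Gamma(z^j,z')\le-q,\ j=0,\dots,k\}.$$

The inequality for $j=0$ gives $\|x'+s'\|_1\le3n$, so $P_k$ is compact. The aim is to make $P_k$ empty.

**Lemma 2**

If $P_k$ is empty, then $O(\sqrt n\log n/\tau)$ further solves produce a $\frac14$-centered pair.

Proof. If finitely many convex functions are never simultaneously negative on a convex set, some convex combination of them is nonnegative there [6]. By concavity, a convex combination $z$ of the $z^j$ therefore satisfies $\Gamma(z,z(\theta))\ge-q$ for all $\theta$. Letting each $\theta_i\to\pm\infty$ shows that $z\ge0$. For any nonnegative pair,

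$$\inf_\theta\Gamma(z,z(\theta))=-\|\sqrt{xs}-\mathbf 1/2\|^2 .$$

This infimum is at least $-n$ for $z^0$. By concavity again, $(1-1/n)z+z^0/n$ meets the hypotheses of Lemma 1 with $\Lambda=\sqrt{q+1}$. Q.E.D.

While $P_k$ is nonempty, let $\theta^k$ be the parameter of a point of $P_k$ minimizing

$$F=\sum_i(\theta_i\sinh\theta_i-\cosh\theta_i+1),$$

and let $F_k$ be the minimum. As a function of $\sinh\theta=x'-s'$, $F$ is strictly convex with gradient $\theta$. Thus $\theta^k$ is unique, and finding it needs no solve. Also $0\le F_k\le\Phi:=3n\log(6n)$.

Write $(x,s)=z(\theta)$ and $(x',s')=z(\theta')$. The Bregman distance of $F$ is $B(\theta',\theta)=\sum_iB_i$, where

$$B_i=x_i'\log\frac{x_i'}{x_i}-x_i'+x_i+s_i'\log\frac{s_i'}{s_i}-s_i'+s_i .$$

The inequality $\log t\ge2(1-t^{-1/2})$ gives

$$B_i\ge(\sqrt{x_i'}-\sqrt{x_i})^2+(\sqrt{s_i'}-\sqrt{s_i})^2.\tag{6}$$

Consequently, if $B(\theta',\theta)\le G$, then

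$$(\sqrt{x_i'}+\sqrt{x_i})^2\le8x_i+2G,\qquad(\sqrt{s_i'}+\sqrt{s_i})^2\le8s_i+2G.\tag{7}$$

Call an admissible $z$ *deep at* $\theta$ if $\Gamma(z,z')>-q$ for every $z'\in P_0$ whose parameter satisfies $B(\theta',\theta)\le G$. Finally, define the shifted scaling

$$\lambda(\theta,\kappa')=\frac12\log\frac{e^{\theta}/2+\kappa'}{e^{-\theta}/2+\kappa'},\qquad\lambda^k=\lambda(\theta^k,\kappa).$$

**Lemma 3**

Suppose each $z^{k+1}$ is deep at $\theta^k$. Then $P_k$ is empty after $O(\sqrt n\log n/\tau)$ iterations. Until then,

$$\|\lambda^k-\lambda^j\|^2\le(F_k-F_j)/\kappa\quad\text{for all } j\le k,\tag{8}$$

and only $O(\sqrt n\log^3n/\tau)$ indices $i$ ever have $|\lambda_i^k|>2\log\tau$.

Proof. Since $P_k\subseteq P_j$, the optimality condition at $\theta^j$ gives

$$B(\theta^k,\theta^j)\le F_k-F_j .$$

Deepness gives $B(\theta^{k+1},\theta^k)>G$. Hence there are at most $1+\Phi/G$ iterations.

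Put $f^k=\sqrt{z(\theta^k)}\in R^{2n}$. By (6), $\|f^k-f^j\|^2\le F_k-F_j$. The function $t\mapsto\frac12\log(t^2+\kappa)$ has Lipschitz constant $1/(2\sqrt\kappa)$, which proves (8).

For the last claim we use the Rademacher–Menshov argument. Each $f^k-f^0$ is a sum of $O(\log n)$ increments over dyadic intervals of iterations. The squared norms of the increments over all dyadic intervals of one length sum to at most $\Phi$. The Cauchy–Schwarz inequality and $\|f^0\|^2\le3n$ therefore give

$$\sum_i\max_k(f_i^k)^2=O(\Phi\log^2n).$$

If $|\lambda_i^k|>2\log\tau$, one of the two corresponding entries of $z(\theta^k)$ exceeds $(\tau^4-1)\kappa$. The claim follows. Q.E.D.

The essential feature of (8) is that it holds for distant iterations as well as consecutive ones.

## 3. The Deep Step

In this section fix $\theta=\theta^k$ and write $(x,s)=z(\theta)$.

For each $\lambda$, exactly one pair of the form

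$$(x+e^\lambda u/2,\ \ s-e^{-\lambda}u/2)\tag{9}$$

is admissible. One solve finds it, because its difference from $z^0$ has a prescribed value of $\xi+\eta$ in (2). If $u'$ corresponds to $\lambda+h$, subtracting the two pairs gives $u-u'\cosh h=-T[\lambda](u'\sinh h)$. Thus $\|u\|\le e^{\|h\|_\infty}\|u'\|$.

Let $u(\kappa')$ correspond to $\lambda(\theta,\kappa')$. Since $|\partial\lambda_i/\partial\log\kappa'|\le\frac12$,

$$\|u(\kappa')\|\le\max(\kappa'/\kappa'',\ \kappa''/\kappa')^{1/2}\,\|u(\kappa'')\|.\tag{10}$$

Put $\kappa_1=2^{11}G$, and let $\kappa'$ be the first of $\kappa_1,2\kappa_1,4\kappa_1,\dots$ with $\|u(\kappa')\|\le\kappa'$. For $\lambda=0$ we have $u=T[0](\cosh\theta-2v)-\sinh\theta$, whose norm is at most $9n$. Hence $\|u(\kappa'')\|\le13n$ whenever $\kappa''\ge3n$, and the search takes $O(\log n)$ solves.

**Lemma 4**

If $\kappa'>\kappa_1$, the pair (9) for $\lambda=\lambda(\theta,\kappa')$ is deep at $\theta$.

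Proof. Call this pair $z$. By (10) and the choice of $\kappa'$, we have $\kappa'/3\le\|u\|\le\kappa'$. The two components of $z$ sum to $\cosh\theta+u\sinh\lambda$. This is positive because $|\sinh\lambda|\le|\sinh\theta|/(2\kappa')$.

Let $B(\theta',\theta)\le G$ and $(x',s')=z(\theta')$. Put $\xi=e^{-\lambda}(x'-x)$ and $\eta=e^\lambda(s'-s)$. Then $\xi^T\eta\le0$, and (5) gives

$$\Gamma(z,z(\theta'))\ge\tfrac14\|u\|\,(\|u\|-2\|\xi\|-2\|\eta\|).$$

By (6),

$$\xi_i^2\le B_i\,(\sqrt{x_i'}+\sqrt{x_i})^2\,\frac{s_i+\kappa'}{x_i+\kappa'} .$$

If $s_i\le\kappa'$, this is at most $16\kappa'B_i$ by (7). If $s_i>\kappa'$, then (6) gives $s_i'\ge s_i/4$, so $x_i'\le4x_i$. In that case $\xi_i^2\le18x_is_iB_i/\kappa'\le16\kappa'B_i$.

The same argument applies to $\eta$. Since $\kappa'\ge2^{12}G$, both norms are at most $4\sqrt{\kappa'G}\le\kappa'/16$. Therefore $\Gamma\ge0$. Q.E.D.

For the rest of the section suppose $\kappa'=\kappa_1$, and set $\lambda=\lambda(\theta,\kappa)$. By (10), the vector $u^0=u(\kappa)/\kappa$ satisfies

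$$\|u^0\|\le(2^{11}\tau^4)^{3/2}\le\chi:=\tau^7 .$$

We now take a nonlinear step. In each coordinate, with the index omitted, define

$$\gamma=\frac{\kappa}{2(\cosh\theta+G)},\qquad r(t)=\kappa t+\gamma\,\big(\sinh(\theta+t)-\sinh\theta-t\cosh\theta\big).$$

Note that $r'(t)\ge\kappa/2+\gamma\cosh(\theta+t)$. Define $\xi(t)$ and $\eta(t)$ by

$$\big(xe^t+r(t),\ se^{-t}-r(t)\big)=\big(x+\kappa e^\lambda\xi(t),\ s+\kappa e^{-\lambda}\eta(t)\big).\tag{11}$$

The variable $u=\xi-\eta$ is an increasing bijective function of $t$. We may therefore write $\xi+\eta=\omega(u)$. By (2) and (9), the pair (11) is admissible exactly when

$$u=u^0+T[\lambda]\,\omega(u),\tag{12}$$

where $\omega(u)=(\omega_i(u_i))_i$. Put $\rho=6\chi^6$ and $\nu=16\rho^3$.

**Lemma 5**

(a) Each $\omega_i$ satisfies $\omega_i(0)=\omega_i'(0)=0$, $|\omega_i'|<1$ and $|\omega_i''|\le4$. On $[-\rho,\rho]$ it satisfies $|\omega_i'|\le1-1/\nu$.

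(b) Equation (12) has exactly one solution $u^*$ with $\|u^*\|\le\rho/2$.

(c) Let $z^*$ be the corresponding pair (11). Every admissible pair within distance $n^{-4}$ of $z^*$ is deep at $\theta$.

Proof. (a) In one coordinate, put

$$\sigma=\frac{\sqrt{(x+\kappa)(s+\kappa)}}{\kappa}\ge1,\qquad\alpha(t)=\frac{xe^t+r'(t)}{x+\kappa},\qquad\beta(t)=\frac{se^{-t}+r'(t)}{s+\kappa}.$$

Then $\xi'=\sigma\alpha$, $\eta'=-\sigma\beta$ and $\omega'=(\alpha-\beta)/(\alpha+\beta)$. Both $\alpha$ and $\beta$ equal $1$ at $t=0$ and are nonnegative combinations of $e^t$, $1$ and $e^{-t}$. Thus $|\alpha'|\le\alpha$ and $|\beta'|\le\beta$. Since $\min(x,s)\le\frac12\le\kappa$, we have $\alpha+\beta\ge\frac14$. Hence

$$|\omega''|\le\frac{4\alpha\beta}{\sigma(\alpha+\beta)^3}\le4 .$$

Let $|u|\le\rho$. Integration gives $|\alpha-1|,|\beta-1|\le\rho/\sigma$. If $\sigma\ge2\rho$, then $\alpha,\beta\in[\frac12,\frac32]$. Otherwise $x+\kappa$ and $s+\kappa$ are at most $\sigma^2\kappa\le4\rho^2\kappa$, so $\alpha,\beta\in[1/(8\rho^2),2\rho]$. In both cases $1-|\omega'|\ge\min(\alpha/\beta,\beta/\alpha)\ge1/\nu$.

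(b) We claim that for all $t$,

$$\min(|\xi|,|\eta|)\ge\min(|u|/\chi^5,\ 2\chi).\tag{13}$$

Suppose $\sigma\ge4\chi$, and recall that $e^{-|t|}\le\alpha,\beta\le e^{|t|}$. The left side of (13) is at least $|u|/9$ for $|t|\le1$, and at least $\sigma/2$ for $|t|\ge1$.

Suppose instead $\sigma<4\chi$. Then $1/\gamma\le66\chi^2$. The numerators of $\alpha$ and $\beta$ lie between $r'$ and $(1+1/\gamma)r'$, and their denominators differ by a factor of at most $16\chi^2$. So $\alpha/\beta$ and $\beta/\alpha$ are $O(\chi^4)$, and (13) follows.

In each coordinate, $u^2-\omega^2=4|\xi\eta|\ge2|u|\min(|\xi|,|\eta|)$. For a vector with $\|u\|\ge2\chi^6$, the right side of (13) is at least $2\chi|u_i|/\|u\|$. Summing gives $\|u\|^2-\|\omega(u)\|^2\ge4\chi\|u\|$, so $\|\omega(u)\|\le\|u\|-2\chi$. For every vector, $\|\omega(u)\|\le\|u\|$. The right side of (12) therefore maps the ball of radius $3\chi^6=\rho/2$ into itself. By (a), it is a contraction there.

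(c) The components of $z^*$ sum to $\cosh(\theta+t)>0$. Let $z'\in P_0$ have parameter $\theta'$ with $B(\theta',\theta)\le G$. In one coordinate, write $d=\sinh\theta$, $d'=\sinh\theta'$ and $d^*=\sinh(\theta+t)$. Regard $r$ as an increasing function of $\sinh(\theta+t)$, and let $\psi\ge0$ be its convex antiderivative vanishing at $d$.

Expanding (5), the contribution of this coordinate to $\Gamma(z^*,z(\theta'))$ is at least

$$r(t)(d^*-d')\ge\psi(d^*)-\psi(d')\ge-\psi(d').$$

By (6) and (7), $(d'-d)^2\le16B_i(\cosh\theta+G)$. Hence

$$\psi(d')=(\kappa-\gamma\cosh\theta)B_i+\tfrac12\gamma(d'-d)^2\le5\kappa B_i .$$

Thus $\Gamma(z^*,z')\ge-5\kappa G$. Since $\kappa e^{|\lambda_i|}\le n$, we have $\|z^*\|\le3n+n\rho\le n^2$. Also $\|z'\|\le3n$. Moving $z^*$ by $n^{-4}$ therefore changes $\Gamma$ by less than $1<\kappa G$. Q.E.D.

The next lemma shows that coarse information about the entries of $T[\lambda]$ is enough to solve (12) quickly. Put $\delta=1/(8\nu^3)=\tau^{-O(1)}$.

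**Lemma 6**

Suppose every entry of a known matrix $\hat T$ is within $\delta$ of the corresponding entry of $T[\lambda]$. Then $O(\log n)$ solves determine $p^*=x^*+s^*$ to within $n^{-9}$, where $(x^*,s^*)=z^*$.

Proof. Starting from $w=0$, repeat the following step, which uses no solve:

$$\hat u=u^0+\hat Tw,\qquad u=\operatorname{sign}(\hat u)\max(|\hat u|-2\rho^2\delta,\,0),\qquad w^+=\omega(u).$$

Let $w^*=\omega(u^*)$. We show inductively that $\|w-w^*\|\le\rho/2$ and $\|w\|_1\le2\rho^2$.

Under these bounds, $\bar u=u^0+T[\lambda]w$ satisfies

$$\|\bar u-u^*\|\le\|w-w^*\|,\qquad\|\bar u\|\le\rho,\qquad\|\hat u-\bar u\|_\infty\le2\rho^2\delta .$$

Thus $|u|\le|\bar u|$ and $\|u-\bar u\|_\infty\le4\rho^2\delta$. Lemma 5(a) gives $\|w^+\|_1\le2\|u\|^2\le2\rho^2$ and $\|\omega(u)-\omega(\bar u)\|\le16\rho^3\delta=\nu\delta$. Therefore

$$\|w^+-w^*\|\le(1-1/\nu)\|w-w^*\|+\nu\delta,$$

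which completes the induction. After $\lceil\nu\log(4\nu\rho)\rceil$ steps, $\|w-w^*\|\le1/(4\nu)$. One solve then gives $u=u^0+T[\lambda]w$ with $\|u-u^*\|\le1/(4\nu)$.

Now apply Newton's method,

$$u^+=u^0+T[\lambda]\big(\omega(u)+\omega'(u)(u^+-u)\big),$$

at one solve per step. By Lemma 5(a), $\|u^+-u^*\|\le2\nu\|u-u^*\|^2\le\frac12\|u-u^*\|$. After $O(\log n)$ steps the error is below $n^{-10}$. The sum of the components of (11) is an $n$-Lipschitz function of $u$, so the lemma follows. Q.E.D.

## 4. A Recursive Sketching Technique

Sketching $T[\lambda^k]$ afresh at each iteration would cost more solves than the long step saves. We must instead share sketches among iterations.

Call a random matrix $\hat M$ an *$\varepsilon$-estimate* of $M$ if

$$\mathbb E\,|f^T(\hat M-M)g|^2\le\varepsilon\|f\|^2\|g\|^2\quad\text{for all fixed } f,g .$$

If $\Omega$ has $m$ columns and independent uniform entries $\pm1/\sqrt m$, direct expansion shows that $\Omega\Omega^T$ is a $(2/m)$-estimate of $I$.

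**Lemma 7**

Let a square matrix $W$ be available only through products with vectors, and put $M_l(C)=W(CW)^{l-1}$. Let a finite sequence of matrices $C_k$ and numbers $0\le V_0\le V_1\le\dots\le V$ be fixed in advance and revealed one pair at a time. Suppose that for all $l\ge1$ and $j\le k$,

$$\|C_k\|\le4,\qquad\|M_l(C_k)\|\le4,\qquad\|C_k-C_j\|_F^2\le V_k-V_j .$$

Let $L=2^J$, $0<\varepsilon\le1$ and $R\ge c_1L^4$, where $c_1$ is a sufficiently large absolute constant. Then one can output $\varepsilon$-estimates of $M_l(C_k)$ for all $l<L$ as each $C_k$ arrives, using in total

$$O\big(L^6(R^J/\varepsilon+V/R)\big)$$

products with $W$.

Proof. We construct procedures $\mathcal E(j,\varepsilon)$, for $j\le J$, that handle all $l<2^j$. For $j=0$ there is nothing to do. For $j\ge1$, run two independent copies of $\mathcal E(j-1,\varepsilon/R)$.

Also keep a reference matrix $C'$, initially $C_0$. Replace it by $C_k$ whenever $V_k$ exceeds its value at the last replacement by more than $R/\varepsilon$. For each reference matrix, draw an independent $\Omega$ with $m=\lceil c_1L^4/\varepsilon\rceil$ columns, and compute $M_l(C')\Omega$ for all $l<L$. This takes at most $Lm$ products.

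Fix $k$, and put $C=C_k$ and $E=C-C'$. The matrix $E$ is known and nonrandom, with $\|E\|\le8$ and $\|E\|_F^2\le R/\varepsilon$. Define

$$X_0=Y_0=I,\qquad X_i=M_i(C)E,\qquad Y_i=EM_i(C)\quad(i\ge1).$$

Given $l<2^j$, write $l-1=l_1+l_2$ with $0\le l_1,l_2<2^{j-1}$. Telescoping gives

$$(WC)^{l_1}=\sum_{i=0}^{l_1}X_i(WC')^{l_1-i},\qquad(CW)^{l_2}=\sum_{i'=0}^{l_2}(C'W)^{l_2-i'}Y_{i'} .$$

Therefore

$$M_l(C)=\sum_{i=0}^{l_1}\sum_{i'=0}^{l_2}X_i\,M_{l-i-i'}(C')\,Y_{i'}.\tag{14}$$

Estimate each term $XMY$ of (14) by $\hat XM\Omega\Omega^T\hat Y$. Here $\hat X$ uses the first copy's estimate of $M_i(C)$, and $\hat Y$ uses the second copy's estimate of $M_{i'}(C)$. Identity factors are kept exact. The three random factors are independent.

Let $f$ and $g$ be unit vectors. Applying the inductive guarantee to each column of $E$ gives

$$\mathbb E\|(\hat X-X)^Tf\|^2\le(\varepsilon/R)\|E\|_F^2\le1 .$$

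Using the rows of $E$ likewise gives $\mathbb E\|(\hat Y-Y)g\|^2\le1$. Since $\|X\|,\|Y\|\le32$, both $\mathbb E\|\hat X^Tf\|^2$ and $\mathbb E\|\hat Yg\|^2$ are $O(1)$. The error of the term is

$$f^T\hat XM(\Omega\Omega^T-I)\hat Yg+f^T(\hat X-X)M\hat Yg+f^TXM(\hat Y-Y)g .$$

Conditioning on $\hat X$ and $\hat Y$ shows that the first summand has mean square $O(1/m)$. Conditioning on $\hat Y$ and using the inductive guarantee shows that the second has mean square $O(\varepsilon/R)$. The same bound holds for the third.

There are at most $L^2$ terms in (14). The total mean square error is thus $O(L^4(1/m+\varepsilon/R))$, with an absolute implied constant. This is at most $\varepsilon$ when $c_1$ is large enough.

At most $1+V\varepsilon/R$ reference matrices are used. Apart from its two copies, the procedure therefore spends $O(L^5(1/\varepsilon+V/R))$ products. At depth $i<J$ there are $2^i$ procedures, each with accuracy $\varepsilon/R^i$. Summing their costs proves the lemma. Q.E.D.

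**Lemma 8**

Let $c_0$ be a sufficiently small absolute constant. Let a sequence $(\lambda^k,F_k)$ satisfying the conclusions of Lemma 3, with $0\le F_k\le\Phi$, be fixed in advance and revealed one pair at a time. Using $O(\sqrt n\log^3n/\tau)$ solves in total, one can output a matrix $\hat T^k$ as each pair arrives. With probability at least $1-1/n$, every entry of every $\hat T^k-T[\lambda^k]$ has absolute value at most $\delta$.

Proof. Let $h^k$ be $\lambda^k$ clipped to $[-2\log\tau,2\log\tau]$. Put

$$T_k=T[\lambda^k-h^k],\qquad Z_k=T_k-T[0],\qquad K_k=\operatorname{diag}(\tanh h^k).$$

When a coordinate is clipped for the first time, spend one solve on the corresponding column of $T[0]$. By symmetry this also gives the row. By (3), these rows and columns determine $Z_k$ exactly. Lemma 3 bounds their number by $O(\sqrt n\log^3n/\tau)$.

Since $\|K_k\|\le1-\tau^{-4}$, formula (3) also gives

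$$T[\lambda^k]=-K_k+\Sigma_k\sum_{l\ge1}T_k(K_kT_k)^{l-1}\,\Sigma_k,\tag{15}$$

where $\Sigma_k=\operatorname{diag}(1/\cosh h^k)$. Choose $L=2^J\in[\tau^5,2\tau^5]$. The terms with $l\ge L$ have total norm at most $\delta/2$.

To apply Lemma 7, define

$$W=\begin{pmatrix}T[0]&0\\0&I\end{pmatrix},\qquad U=(I\ \ I),\qquad N_k=\begin{pmatrix}I\\Z_k\end{pmatrix},\qquad C_k=N_kK_kU .$$

Then $C_k$ is known, a product with $W$ costs one solve, and $UWN_k=T_k$. Hence

$$T_k(K_kT_k)^{l-1}=UM_l(C_k)N_k .$$

We have $\|U\|\|N_k\|\le\sqrt{10}$. For $l\ge2$ we also have $M_l(C_k)=WN_kK_k(T_kK_k)^{l-2}UW$. The norm hypotheses of Lemma 7 follow.

Both $h^k$ and $\lambda^k-h^k$ are $1$-Lipschitz functions of $\lambda^k$. By (4),

$$\|C_k-C_j\|_F\le\sqrt2\,(2+\sqrt5)\,\|\lambda^k-\lambda^j\|\le6\|\lambda^k-\lambda^j\| .$$

By (8), we may take $V_k=36F_k/\kappa$ and $V=36\Phi/\kappa=O(\tau^3\sqrt n\log n)$.

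Apply Lemma 7 with $\varepsilon=(\delta/(16L))^2$ and $R=\tau^4L^6$. Each entry of the truncated sum in (15) is estimated with root mean square error at most $4L\sqrt\varepsilon=\delta/4$. Its error is thus at most $\delta/2$ with probability at least $3/4$. Entrywise medians of $O(\log n)$ independent copies give the stated probability.

Finally, $L$, $R$ and $1/\varepsilon$ are $\tau^{O(1)}$, and $J=O(\log\tau)$, with constants independent of $c_0$. Therefore

$$L^6R^J/\varepsilon=e^{O(\log^2\tau)}=n^{O(c_0^2)}\le n^{1/4}$$

for small enough $c_0$. Also $L^6V/R=O(\sqrt n\log n/\tau)$. The cost bound follows. Q.E.D.

## 5. The Randomized Algorithm

Lemma 8 requires scalings that do not depend on the sketches, whereas Lemma 6 uses the sketches to compute the next cut. Rounding removes this dependence.

At each iteration, draw a new uniform shift of the grid $n^{-5}\mathbb Z^n$. Round the vector supplied by Lemma 6 down to a grid point $\tilde p$. Take as $z^{k+1}$ the admissible pair with

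$$x+s=\tilde p,\qquad x-s=T[0](\tilde p-2v).\tag{16}$$

An *attempt* runs the method of Section 2 until $P_k$ is empty, and then applies Lemma 2. It takes its cuts from Lemma 4 when $\kappa'>\kappa_1$ and from (16) otherwise.

**Theorem**

There are an absolute constant $c_0>0$ and a randomized algorithm with the following property. For every convex QP and every given $\mu$-centered pair, it returns a $\mu/4$-centered pair with probability one. It reaches $Q$ and $A$ only through (1), and its expected number of solves is

$$O\big(\sqrt n\,e^{-c_0\sqrt{\log n}}\big).$$

Proof. Consider an ideal attempt that uses the same grid shifts but rounds the exact vector $p^*$. Its pair (16) is within $\|\tilde p-p^*\|\le n^{-4}$ of $z^*$. By Lemmas 4 and 5, all its cuts are deep, so Lemma 3 applies. The ideal attempt is determined by the problem, the initial pair and the shifts.

In the ideal attempt, each $p^*$ is determined before the current shift is drawn. There are at most $n$ iterations. Hence, with probability at least $1-2/n^2$, no coordinate of any $p^*$ is within $n^{-9}$ of its grid.

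Condition on the shifts, and feed the ideal sequence $(\lambda^k,F_k)$ to the procedure of Lemma 8. With probability at least $1-1/n$, all its estimates are accurate.

When both events occur, the actual attempt with the same random choices coincides with the ideal one. Indeed, suppose they agree through $z^k$. Then the sketching procedure has received the same inputs and returns the same accurate $\hat T^k$. If $\kappa'>\kappa_1$, the next cut does not use this estimate. Otherwise Lemma 6 returns a vector that rounds to the same point as $p^*$. In either case the two attempts agree on $z^{k+1}$.

Each iteration spends $O(\log n)$ solves outside Lemma 8. By Lemmas 2, 3 and 8, an attempt therefore finishes with probability at least $1/2$ within a fixed budget of

$$O(\sqrt n\log^3n/\tau)=O\big(\sqrt n\,e^{-c_0\sqrt{\log n}}\big)$$

solves. If the budget is exhausted, restart from $z^0$ with new random choices. The expected number of attempts is at most two. All pairs $z^k$ are admissible whatever the estimates are, so by Lemma 2 every completed attempt is correct. Q.E.D.

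The whole method can be stated as follows.

**Algorithm 1:**

> Given a centered pair and $0<\epsilon\le\frac12$;
>
> **while** the gap exceeds $\epsilon$ times the initial gap **do**
>
> 1. Rescale as in Section 2, set $k=0$, and start the procedure of Lemma 8.
> 2. **While** $P_k\neq\emptyset$ **do**
>    - compute $\theta^k$, $\hat T^k$ and $\kappa'$;
>    - if $\kappa'>\kappa_1$, take $z^{k+1}$ from (9);
>    - otherwise take $z^{k+1}$ from Lemma 6 and (16);
>    - set $k=k+1$.
> 3. Obtain the next centered pair from Lemma 2.
>
> Steps 1–3 are restarted whenever they exceed their budget.

Each completed pass divides $\mu$ by four, which gives the overall bound.

**Corollary**

From a centered pair, Algorithm 1 finds strictly feasible primal and dual solutions whose gap is at most $\epsilon$ times the initial gap. Its expected number of solves is

$$O\big(\sqrt n\,e^{-c_0\sqrt{\log n}}\log(1/\epsilon)\big).$$

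Symmetry was used only to obtain rows of $T[0]$ in Lemma 8. The corollary therefore also holds for monotone linear complementarity problems $s=Mx+c$ with a centered starting pair, provided that solves with both $M+D$ and $M^T+D$ are available.

## 6. Summary

The number of Newton systems needed to halve the gap of a convex quadratic program from a centered pair is $O(\sqrt n\,e^{-c_0\sqrt{\log n}})$ in expectation, when other computation is not counted. Consequently, no lower bound of the form $\sqrt n/\log^{O(1)}n$ holds for randomized algorithms that choose their diagonal scalings and right-hand sides freely.

The size of the saving comes from Lemma 7. Each level of its recursion doubles the length of the products that can be estimated, and enlarges the sketches by a power of $\tau$. About $\log\tau$ levels are needed, which limits $\log^2\tau$ to a small multiple of $\log n$. I have not been able to lower the exponent $1/2$, and the present algorithm is not intended for practical computation.
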